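\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Exact LMI descriptions of polynomial size for the maximal invariant set of well-damped linear systems subject to non-convex polynomial constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal invariant set of a Schur stable linear system is obtained from a finite recursion, but the number of steps and of irredundant inequalities can be exponential in the length of the data. We show that this growth can be avoided, with no approximation, when the system is well damped. Let $\Gamma$ be the largest value of $|1-\lambda|/(1-|\lambda|)$ over the eigenvalues $\lambda$. For a sampled system, $\Gamma$ is at most the reciprocal of the smallest damping ratio, whatever the sampling period. The constraints are possibly non-convex polynomial inequalities of fixed degree that are strict at the origin and confine the state to a given ball. For rational data, we compute a rational linear matrix inequality (LMI), in the monomials of the state and auxiliary variables, that describes the maximal invariant set exactly. The running time is polynomial in $\Gamma$ and the length of the data. For linear and convex quadratic constraints, the LMI is in the state itself. For a fixed stable continuous-time system sampled with period $h$, we obtain a real LMI of order polylogarithmic in $1/h$. The polynomial-time result fails if LMIs are replaced by linear inequalities, and it fails if the dependence on $\Gamma$ is dropped.
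\end{abstract}

\section{Introduction}

The maximal invariant set of a constrained system consists of the initial states whose trajectories never violate the constraints. It is a basic object of set-theoretic control \citep{Bla99} and the usual choice of terminal set in model predictive control \citep{MRRS00}. In such applications the set becomes part of an optimization problem, so the size of its description matters as much as the cost of finding it.

For stable linear systems with polytopic constraints, the set is computed by the recursion of \citet{GT91}, which imposes the constraints at times $0,1,\ldots,k$ until the next ones are redundant. Non-convex constraints have been treated more recently. \citet{AJ16} turn polynomial constraints into linear ones by lifting the state to its monomials, and \citet{RV17} test redundancy by polynomial optimization. \citet{WJO21} test it by the S-procedure. They prove that, once a redundant ball constraint is added, this conservative test with linear matrix inequalities (LMIs) still returns the exact set in finitely many iterations.

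These methods all list the constraints time step by time step. The number of steps needed, $k_{\min}$, is bounded in \citet{AG18} and \citet{OK24}. The former paper obtains polynomial complexity for polytopic constraints when the spectral radius is at most a fixed constant below one. Without such a gap, $k_{\min}$ can be exponential in the length of the data, and for a system sampled with period $h$ it can be of order $1/h$. One can save iterations by working with a power of the system matrix \citep{ASJ17}, or keep the set in implicit form \citep{RZ23}, but the description can still grow in proportion to $k_{\min}$.

Auxiliary variables are known to shorten the description of some special polytopes exponentially. Examples are regular polygons \citep{BN01,FRT12}, cyclic polytopes of fixed dimension with equally spaced nodes \citep{BFMP15} and, with LMIs, trigonometric cyclic polytopes \citep{FSP15}. These constructions rely on exact algebraic structure, and they do not survive small perturbations: a generic polygon with $N$ vertices needs an LMI of order $\Omega(N^{1/4})$ \citep{GRT15}. Approximating trajectories by polynomials is therefore not enough to describe a maximal invariant set exactly.

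This paper gives an exact description whose size is governed by the damping of the system and depends only polylogarithmically on the spectral gap. Damping is measured by $\Gamma(A)=\max|1-\lambda|/(1-|\lambda|)$, where $\lambda$ runs over the eigenvalues of the Schur stable matrix $A$. The constraint set is compact and is defined by polynomial inequalities of fixed degree that are strict at the origin. Theorem \ref{thm:real} describes the maximal invariant set by one LMI in the monomials of the state and auxiliary variables, of order linear in $\Gamma(A)$. Theorem \ref{thm:rat} shows that, for rational data, such an LMI with rational coefficients can be computed in time polynomial in $\Gamma(A)$ and the length of the data. To our knowledge, no such description was known without a spectral gap, even for polytopic constraints and real eigenvalues. The main step is a way of making an approximate sum of squares certificate exact on exponentially many time steps at once. It uses a few redundant inequalities built from the binary digits of time.

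The results concern size and construction time. The degrees of the polynomial bounds are large, and we do not claim a practical advantage when $k_{\min}$ is moderate. Nor do we claim that membership can be decided exactly in polynomial time, which is not known for general LMIs. Switched systems and non-polynomial constraints are not covered.

Section \ref{sec:pre} states the problem and reduces it to a scalar recurrence. Section \ref{sec:main} constructs the LMI. Section \ref{sec:part} treats particular systems and constraints, and shows that the dependence on $\Gamma(A)$ cannot be removed. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

We write $\Z_0^+$ for the non-negative integers, $\mathcal{I}_m=\{1,\ldots,m\}$, and $\mathbb{S}^r$ for the real symmetric matrices of order $r$. The Euclidean norm is $\|\cdot\|$, the spectral radius of $A$ is $\rho(A)$, and $\ii=\sqrt{-1}$. Logarithms written $\log$ are in base two. All constants hidden in $O(\cdot)$ are absolute. A polynomial $\sum_j\chi_j\xi^j$ \emph{annihilates} a sequence $f$ if $\sum_j\chi_jf(k+j)=0$ for all $k$.

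\section{Preliminaries}\label{sec:pre}

We study the system
\begin{align}
x(k+1)=Ax(k),\qquad k\in\Z_0^+,
\end{align}
whose state must stay in
\begin{align}
X=\{x\in\R^n: H_i(x)\le 1,\ i\in\mathcal{I}_m\}.
\end{align}

\begin{assumption}\label{ass:A}
$\rho(A)<1$.
\end{assumption}

\begin{assumption}\label{ass:H}
Each $H_i$ is a polynomial of degree at most $d$ with $H_i(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:X}
A number $D_x>0$ is given such that $\|x\|^2\le D_x$ on $X$.
\end{assumption}

No convexity is required. Let
\begin{align}
O_k=\{x: A^jx\in X,\ 0\le j\le k\},\qquad O_\infty=\bigcap_{k\in\Z_0^+}O_k .
\end{align}
Then $O_\infty$ is the largest subset of $X$ that $A$ maps into itself, and $O_\infty=O_k$ for some finite $k$ \citep{GT91}. The least such $k$ is $k_{\min}$.

\begin{definition}
A \emph{lifted LMI description} of order $r$ of a set $P$ is an affine map $\mathcal{M}$ with values in $\mathbb{S}^r$ such that $P=\{z:\exists y,\ \mathcal{M}(z,y)\succeq0\}$.
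\end{definition}

Several LMIs are combined into a block-diagonal one, and a linear equation counts as two inequalities.

\begin{definition}
The \emph{oscillation index} of a Schur stable matrix $A$ is
\begin{align}
\Gamma(A)=\max\Big\{\frac{|1-\lambda|}{1-|\lambda|}:\ \lambda\text{ is an eigenvalue of }A\Big\}.
\end{align}
\end{definition}

We have $1\le\Gamma(A)\le2/(1-\rho(A))$, and $\Gamma(A)=1$ when all eigenvalues lie in $[0,1)$. A bound on $\Gamma(A)$ confines the spectrum to a Stolz region, as in the theory of Ritt operators \citep{NZ99}. It allows eigenvalues arbitrarily close to $1$.

As in \citet{AJ16}, let $x^{[1:d]}$ be the vector of all monomials in $x$ of degrees $1$ to $d$. Its length is $\nu=\binom{n+d}{d}-1$. Let $\tilde A$ be the matrix with $(Ax)^{[1:d]}=\tilde Ax^{[1:d]}$, and let $\chi(\xi)=\sum_j\chi_j\xi^j$ be its monic characteristic polynomial. Fix a number $\delta\in(0,1-\rho(A)]$, an integer $\Gamma\ge\Gamma(A)$, and a number $R\ge1$ with $|H_i|\le R$ on $X$ for all $i$. The size of the construction is expressed through
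\begin{align}\label{eqn:Lambda}
\Lambda=\lceil\nu\log(8/\delta)+\log R\rceil+1 .
\end{align}
Note that $\Lambda\ge3\nu+1\ge4$.

For $z\in\R^\nu$, let $f_z$ be the sequence on $\Z_0^+$ that is annihilated by $\chi$ and has initial values $(f_z(0),\ldots,f_z(\nu-1))=z$. For $N\in\Z_0^+\cup\{\infty\}$, define
\begin{align}
P_N=\{z\in\R^\nu:\ \|z\|_\infty\le R,\ \ f_z(k)\le1\text{ for all }k\in\Z_0^+\text{ with }k\le N\}.
\end{align}
Finally, let $z_i(x)=(H_i(x),H_i(Ax),\ldots,H_i(A^{\nu-1}x))$. This vector is a linear function of $x^{[1:d]}$.

\begin{lemma}\label{lem:red}
Under Assumptions \ref{ass:A}--\ref{ass:X}, every root $\lambda$ of $\chi$ satisfies
\begin{align}\label{eqn:roots}
|\lambda|\le1-\delta,\qquad|1-\lambda|\le\Gamma(1-|\lambda|),
\end{align}
and $O_\infty=\{x: z_i(x)\in P_\infty,\ i\in\mathcal{I}_m\}$.
\end{lemma}
Proof of Lemma \ref{lem:red}: Triangularizing $A$ shows that every root of $\chi$ is a product of between $1$ and $d$ eigenvalues of $A$. The eigenvalues satisfy (\ref{eqn:roots}). So do their products, because
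\[
|1-\lambda\lambda'|\le|1-\lambda|+|\lambda|\,|1-\lambda'|\le\Gamma(1-|\lambda\lambda'|).
\]
By Assumption \ref{ass:H} and the Cayley--Hamilton theorem, $H_i(A^kx)=f_{z_i(x)}(k)$ for all $k$. Thus the conditions $z_i(x)\in P_\infty$ imply $x\in O_\infty$. Conversely, if $x\in O_\infty$, then all $A^kx$ lie in $X$, which gives both $f_{z_i(x)}\le1$ and $\|z_i(x)\|_\infty\le R$. $\Box$

It therefore suffices to describe the single convex set $P_\infty$.

\section{The proposed approach}\label{sec:main}

We cut the time axis into a small number of blocks, most of which may be exponentially long. On each long block, we replace the inequalities $1-f_z(k)\ge0$ by the requirement that $1-f_z$ be a weighted sum of squares of prescribed functions. This requirement is clearly sufficient. The work lies in choosing few weights and functions so that it is also necessary. Assumptions \ref{ass:A}--\ref{ass:X} hold throughout the section.

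\subsection{Partition of the time axis}

\begin{lemma}\label{lem:F}
Let $\|z\|_\infty\le R$ and $F=1-f_z$.\\
(i) $F(k)\ge0$ for all $k\ge4^\Lambda$.\\
(ii) On the positive integers, $F$ agrees with a function that is holomorphic for $\re\tau>0$ and satisfies $|F(\tau)|\le2^\Lambda$ when $|\im\tau|\le\re\tau/(10\Gamma)$.\\
(iii) Among any $\nu+1$ consecutive values of $F$, one has modulus at least $8\cdot2^{-\Lambda}$.
\end{lemma}
Proof of Lemma \ref{lem:F}: We have $\sum_kf_z(k)\xi^{-k-1}=q(\xi)/\chi(\xi)$, where
\[
q(\xi)=\sum_{j=1}^{\nu}\chi_j\sum_{k<j}f_z(k)\xi^{j-1-k}.
\]
Since $\sum_j|\chi_j|\le2^\nu$, the bound $|q|\le\nu2^\nu R$ holds on the unit disc. Let $\mathcal{C}$ be the boundary of the union of the discs of radius $\delta/2$ centered at the roots of $\chi$. Its length is at most $\pi\nu\delta$, and $|\chi|\ge(\delta/2)^\nu$ on it. Hence
\begin{align}\label{eqn:cauchy}
f_z(k)=\frac1{2\pi\ii}\oint_{\mathcal{C}}\xi^k\frac{q(\xi)}{\chi(\xi)}\,d\xi,\qquad
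\frac1{2\pi}\oint_{\mathcal{C}}\Big|\frac q\chi\Big|\,|d\xi|\le\frac{\nu^2}2\Big(\frac4\delta\Big)^\nu R\le2^{\Lambda-1}.
\end{align}
A point $\xi\in\mathcal{C}$ is at distance $\delta/2\le(1-|\lambda|)/2$ from some root $\lambda$. By (\ref{eqn:roots}), it satisfies $|\xi|\le1-\delta/2$ and $|1-\xi|\le3\Gamma(1-|\xi|)$.

(i) From (\ref{eqn:cauchy}), $|f_z(k)|\le2^{\Lambda-1}e^{-k\delta/2}\le1$ for $k\ge2\Lambda/\delta$, and $2\Lambda/\delta\le4^\Lambda$.

(ii) Replace $\xi^k$ in (\ref{eqn:cauchy}) by the principal value of $\xi^\tau$, with $0^\tau=0$. The integral is holomorphic for $\re\tau>0$. For nonzero $\xi\in\mathcal{C}$ we have $|\arg\xi|\le\pi|1-\xi|\le3\pi\Gamma\ln(1/|\xi|)$. Thus $|\xi^\tau|\le1$ in the stated sector, and $|F(\tau)|\le1+2^{\Lambda-1}$.

(iii) The recurrence gives $\sum_j\chi_jF(k+j)=\chi(1)$, and $|\chi(1)|\ge\delta^\nu$. So some $|F(k+j)|$ is at least $(\delta/2)^\nu\ge8\cdot2^{-\Lambda}$. $\Box$

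By part (i), we may assume from now on that $N\le4^\Lambda$. We partition $\{0,\ldots,N\}$ into \emph{blocks} $\{a,\ldots,a+\ell-1\}$, starting from $a=0$. The length $\ell$ is the largest power of two with
\begin{align}\label{eqn:block}
256\,\Gamma\ell\le a,\qquad a+6\ell\le N,
\end{align}
or $\ell=1$ if there is none. Each step multiplies $a$ by at least $1+1/(512\Gamma)$ or multiplies $N-a$ by at most $11/12$. There are therefore $O(\Gamma\Lambda)$ blocks. Put
\begin{align}\label{eqn:const}
K=2^{\Lambda+1},\qquad\mu=5\Lambda^2,\qquad D=\text{the least power of two with }D\ge64\Lambda^3 .
\end{align}
A block is \emph{short} if $\ell\le D$, and its inequalities will simply be listed. Otherwise it is \emph{long}.

Fix a long block, with $\ell=2^b$. We use the local time $t=k-a$ and write
\begin{align}
M=128\ell,\qquad\theta=2\pi t/M,\qquad I=\{0,\ldots,\ell-1\},\qquad J=\{t\in\Z:|\theta|\le1/4\}.
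\end{align}
Then $I\subset J\subset(-6\ell,6\ell)$. By (\ref{eqn:block}), we have $a+J\subseteq\{1,\ldots,N\}$, $a\ge\nu$ and $M\le4^\Lambda$. Moreover, the complex disc $|\tau-a|\le15\ell$ lies in the sector of Lemma \ref{lem:F}(ii).

\subsection{Approximate certificates}

The next lemma is a form of Theorem 3 of \citet{FSP15}. We need the set of frequencies explicitly, so a short proof is included in the appendix. Let
\begin{align}
T=\{j+j'\bmod M:\ 0\le j<2D,\ \ j'\in\{0,\pm2D,\pm4D,\pm8D,\ldots,\pm M/2\}\}.
\end{align}
This set of residues has $O(D\Lambda)$ elements.

\begin{lemma}\label{lem:fsp}
Let $p$ be a real trigonometric polynomial in $\theta$ of degree at most $2D$ that is non-negative for all $t\in\Z$. Then there is a complex matrix $C$ such that $p=\|C\,(e^{\ii j\theta})_{j\in T}\|^2$ for all $t\in\Z$.
\end{lemma}

For each $j\in T$, fix a complex number $\omega_j$ with rational real and imaginary parts such that
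\begin{align}\label{eqn:omega}
0<|\omega_j|\le1,\qquad|\omega_j-e^{2\pi\ii j/M}|\le2^{-10D}M^{-2}.
\end{align}
Let $\Omega=\{1\}\cup\{\omega_j,\bar\omega_j:j\in T\}$.

\begin{lemma}\label{lem:approx}
Let $\Psi$ be holomorphic near the disc $|t|\le15\ell$, bounded by $K$ on this disc, and real on $J$.\\
(i) For every $r\in\Z_0^+$, there is a real trigonometric polynomial $p_r$ in $\theta$ of degree at most $r$ such that $|p_r-\Psi|\le K2^{-r}$ on $J$ and $|p_r|\le2K4^r$ for all real $\theta$.\\
(ii) If $\Psi\ge0$ on $J$, there is a real vector-valued function $g$, whose entries are linear combinations of the sequences $\omega^t$, $\omega\in\Omega$, such that
\begin{align}\label{eqn:eps}
\big|\,\|g(t)\|-\sqrt{\Psi(t)}\,\big|\le\varepsilon:=3\sqrt K\,2^{-D/2},\qquad t\in I .
\end{align}
\end{lemma}
Proof of Lemma \ref{lem:approx}: (i) The map $y\mapsto\frac{M}{2\pi\ii}\ln(1+y)$ sends the disc $|y|\le1/2$ into $|t|\le15\ell$. The Taylor coefficient of $y^j$ in its composition with $\Psi$ thus has modulus at most $K2^j$. Let $p_r$ be the real part of the Taylor polynomial of degree $r$, evaluated at $y=e^{\ii\theta}-1$. The two bounds follow because $|y|\le1/4$ on $J$ and $|y|\le2$ for all real $\theta$.

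(ii) With $y=e^{\ii\theta}-1$, let
\[
p=p_D+K2^{-D}+|10y|^{4D}.
\]
This is a trigonometric polynomial of degree at most $2D$. On $J$ we have $p\ge\Psi\ge0$. For $1/4<|\theta|\le\pi$ we have $|10y|\ge2$, so $p\ge16^D-2K4^D\ge0$. Hence Lemma \ref{lem:fsp} applies. On $I$ we have $|10y|\le1/2$, so $|p-\Psi|\le3K2^{-D}$ and $|\sqrt p-\sqrt\Psi|\le\sqrt{3K}\,2^{-D/2}$.

By Parseval's identity, the squared Frobenius norm of $C$ is the mean of $p$ over a period. This is at most $2K4^D+K+20^{4D}\le2^{18D}$. By (\ref{eqn:omega}), $|\omega_j^t-e^{\ii j\theta}|\le2^{-10D}/M$ on $I$. As $|T|\le M$, the norm of $C(\omega_j^t)_{j\in T}$ differs from $\sqrt p$ by at most $2^{-D}$ on $I$. Let $g$ consist of the real and imaginary parts of this vector. $\Box$

\subsection{Redundant inequalities}\label{sec:redundant}

The error in (\ref{eqn:eps}) is small, but on the boundary of $P_N$ there is no slack to cover it. We now construct a cone of non-negative functions that absorbs small errors even next to a zero.

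We first fix a space that will contain all the errors. Let $\hat\chi$ be $\chi$ with its zero roots removed, and put
\begin{align}\label{eqn:Phi}
\Phi_0(\xi)=\hat\chi(\xi)^2\prod_{\omega,\omega'\in\Omega}(\xi-\omega\omega')^{2\mu+2},\qquad
\Phi(\xi)=\Phi_0(\xi)\,\xi^{\deg\Phi_0}\Phi_0(1/\xi).
\end{align}
The polynomial $\Phi$ is real, has a nonzero constant term, and equals its own reversal. Let $W$ be the space of real sequences on $\Z$ annihilated by $\Phi$. Its dimension is $w=\deg\Phi=\Lambda^{O(1)}$. It contains the polynomials of degree at most $2\mu+1$, and it is invariant under every reflection $t\mapsto c-t$, $c\in\Z$.

Next, we fold $I$ in half repeatedly, as in the constructions of \citet{BN01}, \citet{FRT12} and \citet{BFMP15}. For $t\in I$, set $t_b=t$ and, for $i=b,\ldots,1$,
\begin{align}
t_{i-1}=\min\{t_i,\ 2^i-1-t_i\},\qquad
\beta_i(t)=\begin{cases}0&\text{if }t_{i-1}=t_i,\\1&\text{otherwise,}\end{cases}\qquad
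\gamma_i(t)=2^i-1-2t_{i-1}.
\end{align}
Then $0\le t_i<2^i$ and $\gamma_i(t)\ge1$. The map $t\mapsto(\beta_1,\ldots,\beta_b)$ is a bijection from $I$ to $\{0,1\}^b$, namely the Gray code.

For each $i$, choose sequences $\phi_{ij}\in W$ whose restrictions to $\{0,\ldots,2^i-1\}$ form an orthonormal basis of the restriction of $W$. Let $\kappa_i(u)=\sum_j\phi_{ij}(u)^2$. For $0\le u<2^i$, this is a diagonal entry of an orthogonal projector, so $\kappa_i(u)\le1$. This redundant inequality plays a role similar to that of the redundant ball in \citet{WJO21}.

Let $1_{i\beta}$ be the indicator function of $\{t\in I:\beta_i(t)=\beta\}$. The set $\mathcal{U}$ of \emph{weights} consists of the $6b+3$ functions
\begin{align}\label{eqn:weights}
1,\quad t,\quad\ell-1-t,\qquad
1_{i\beta},\quad1_{i\beta}\cdot(\gamma_i(t)-1),\quad1_{i\beta}\cdot(1-\kappa_{i-1}(t_{i-1})),
\end{align}
where $i\in\mathcal{I}_b$ and $\beta\in\{0,1\}$. All of them are non-negative on $I$. For $r\in\Z_0^+$, let $V_r$ be the span of the functions $t^j\phi(t_i)$ on $I$, with $0\le j\le r$, $\phi\in W$ and $0\le i\le b$. Define the cone
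\begin{align}
\mathcal{K}_r=\Big\{\sum_{u\in\mathcal{U}}u\,\sigma_u:\ \text{each $\sigma_u$ is a sum of squares of elements of $V_r$}\Big\}.
\end{align}

\begin{lemma}\label{lem:one}
Let $s\in\Z$ and $e\in W$, with $|e|\le1/(4\ell)$ on $I$. If $s\in I$, suppose also that $e(s)=0$. Then the function $(t-s)^2+e(t)$ on $I$ belongs to $\mathcal{K}_0$.
\end{lemma}
Proof of Lemma \ref{lem:one}: First let $s\in I$. In this case we only use $|e|\le1/(2\ell)$. Set $e_b=e$ and
\[
e_{i-1}(u)=\begin{cases}e_i(u)&\text{if }\beta_i(s)=0,\\e_i(2^i-1-u)&\text{if }\beta_i(s)=1.\end{cases}
\]
Then $e_i\in W$, $|e_i|\le1/(2\ell)$ on $\{0,\ldots,2^i-1\}$, and $e_0(0)=e(s)=0$. Consider
\[
G_i(t)=(t_i-s_i)^2+e_i(t_i),
\]
so that $G_b$ is the given function and $G_0=0$. If $\beta_i(t)=\beta_i(s)$, then $G_i(t)=G_{i-1}(t)$. Otherwise $|t_i-s_i|=2^i-1-t_{i-1}-s_{i-1}$, and therefore
\[
G_i(t)-G_{i-1}(t)=\gamma_i(s)\gamma_i(t)+\Delta_i(t_{i-1}),\qquad
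\Delta_i(u)=(-1)^{\beta_i(s)}\big(e_i(2^i-1-u)-e_i(u)\big).
\]
Summing over $i$ gives
\begin{align}\label{eqn:tele}
(t-s)^2+e(t)=\sum_{i=1}^b1_{i,1-\beta_i(s)}(t)\Big[(\gamma_i(s)-1)+\gamma_i(s)(\gamma_i(t)-1)+\big(1+\Delta_i(t_{i-1})\big)\Big].
\end{align}
The first two terms in the bracket give non-negative multiples of weights. For the third, note that $\Delta_i\in W$ and $|\Delta_i|\le1/\ell$ on $\{0,\ldots,2^{i-1}-1\}$. On this set, $\Delta_i=\sum_jc_j\phi_{i-1,j}$ with $\|c\|\le1$, and so
\[
1+\Delta_i=\tfrac12\sum_j(\phi_{i-1,j}+c_j)^2+\tfrac12(1-\kappa_{i-1})+\tfrac12(1-\|c\|^2).
\]
Thus (\ref{eqn:tele}) lies in $\mathcal{K}_0$.

If $s<0$, write
\[
(t-s)^2+e(t)=\big[t^2+e(t)-e(0)\big]+2|s|\,t+\big(s^2+e(0)\big).
\]
The bracket is covered by the first case, and the other two terms are non-negative multiples of the weights $t$ and $1$. If $s\ge\ell$, expand in the same way about $\ell-1$ and use the weight $\ell-1-t$. $\Box$

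\subsection{Exact certificates}

\begin{lemma}\label{lem:exact}
If $z\in P_N$, then the function $t\mapsto1-f_z(a+t)$ on $I$ belongs to $\mathcal{K}_\mu$.
\end{lemma}
Proof of Lemma \ref{lem:exact}: Write $F_a(t)=1-f_z(a+t)$. This function is non-negative on $J$. By Lemma \ref{lem:F}(ii), it extends holomorphically near the disc $|t|\le15\ell$, where it is bounded by $2^\Lambda$.

\emph{Step 1: few constraints are nearly active.} Let
\[
S=\{0\}\cup\{t\in J:F_a(t)<2^{-\Lambda}\}.
\]
Lemma \ref{lem:approx}(i) with $r=2\Lambda+1$ gives $|p_r-F_a|\le2^{-\Lambda}$ on $J$. The set of real $t$ with $|\theta|\le1/4$ and $p_r<2\cdot2^{-\Lambda}$ is a union of at most $2r+1$ intervals, and it contains $S\setminus\{0\}$. At its integer points, $0\le F_a<3\cdot2^{-\Lambda}$. By Lemma \ref{lem:F}(iii), each interval contains at most $\nu$ integers. Hence $1\le|S|\le1+\nu(4\Lambda+3)\le\mu$.

\emph{Step 2: a margin is set aside.} Put
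\[
\Pi(t)=\prod_{s\in S}(t-s),\qquad\Pi_s(t)=\frac{\Pi(t)}{t-s},\qquad B=M^\mu,\qquad\alpha=2^{-\Lambda}B^{-2}.
\]
On the disc $|t|\le15\ell$ we have $|t-s|\le M$ for $s\in S$, and so $|\alpha\Pi^2|\le2^{-\Lambda}$. Thus $\Psi=F_a-\alpha\Pi^2$ is bounded by $K$ on the disc. It is non-negative on $S$, where $\Pi=0$, and on $J\setminus S$, where $F_a\ge2^{-\Lambda}$. Let $g$ be given by Lemma \ref{lem:approx}(ii).

\emph{Step 3: the certificate is corrected on $S$.} For $s\in S\cap I$, use (\ref{eqn:eps}) to choose a vector $v_s$ with $\|v_s\|\le\varepsilon$ and $\|g(s)+v_s\|^2=\Psi(s)$. Set
\[
\tilde g(t)=g(t)+\sum_{s\in S\cap I}\frac{\Pi_s(t)}{\Pi_s(s)}\,v_s,\qquad E=\Psi-\|\tilde g\|^2 .
\]
Then $E=0$ on $S\cap I$. Since $|\Pi_s(s)|\ge1$ and $|\Pi_s|\le M^{\mu-1}$ on $I$, we have $\big|\|\tilde g\|-\sqrt\Psi\big|\le\mu B\varepsilon$ on $I$. Now $B\le2^{10\Lambda^3}$, so $\mu B\varepsilon\le1$ by (\ref{eqn:const}). It follows that
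\begin{align}\label{eqn:E}
|E|\le3\sqrt K\,\mu B\varepsilon=9K\mu B\,2^{-D/2}\quad\text{on }I .
\end{align}

\emph{Step 4: the error is shared among the points of $S$.} The partial fraction expansion of $1/\Pi^2$ gives
\[
1=\sum_{s\in S}\Pi_s^2\,h_s,\qquad
h_s(t)=\frac1{\Pi_s(s)^2}\Big(1-2(t-s)\sum_{s'\in S\setminus\{s\}}\frac1{s-s'}\Big),
\]
and $|h_s|\le\mu M$ on $I$. With $e^{(s)}=|S|\,h_sE/\alpha$, we obtain the identity
\begin{align}\label{eqn:main}
F_a=\|\tilde g\|^2+\alpha\Pi^2+E=\|\tilde g\|^2+\frac\alpha{|S|}\sum_{s\in S}\Pi_s^2\,\big[(t-s)^2+e^{(s)}\big].
\end{align}

We check that Lemma \ref{lem:one} applies to each bracket. For $t\ge0$, the function $e^{(s)}$ is a linear combination of $f_z(a+t)$, $t\,f_z(a+t)$ and the sequences $t^j(\omega\omega')^t$ with $j\le2\mu+1$ and $\omega,\omega'\in\Omega$. Since $a\ge\nu$, the first two are annihilated by $\hat\chi^2$. So $\Phi_0$ annihilates $e^{(s)}$, which therefore extends to an element of $W$. If $s\in I$, then $e^{(s)}(s)=0$. Finally, by (\ref{eqn:E}),
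\[
M\,|e^{(s)}|\le9\mu^3M^2K2^\Lambda\cdot B^3\cdot2^{-D/2}\le2^{12+12\Lambda}\cdot2^{30\Lambda^3}\cdot2^{-32\Lambda^3}\le1\quad\text{on }I,
\]
because $\Lambda\ge4$. Hence $|e^{(s)}|\le1/(4\ell)$ on $I$.

Each bracket in (\ref{eqn:main}) is thus in $\mathcal{K}_0$. Multiplication by $\Pi_s^2$ maps $\mathcal{K}_0$ into $\mathcal{K}_\mu$. The entries of $\tilde g$ lie in $W$, so $\|\tilde g\|^2\in\mathcal{K}_\mu$ as well. $\Box$

\begin{remark}
Using a positive margin to absorb an error is a familiar device for computing rational sum of squares certificates \citep{PP08}. Here the margin must vanish on $S$, which depends on $z$ and has exponentially many possible positions. Lemma \ref{lem:one} allows one small cone to serve all of them.
\end{remark}

Membership in $\mathcal{K}_\mu$ can be written as an LMI. Let $\psi=(\psi_0,\ldots,\psi_{w-1})$ be the basis of $W$ for which $\psi(0),\ldots,\psi(w-1)$ are the standard unit vectors. Let $\mathbf{v}(t)$ be the vector of all $t^j\psi_r(t_i)$ with $j\le\mu$, $r<w$ and $i\le b$. Then $F_a\in\mathcal{K}_\mu$ if and only if there are matrices $Z_u\succeq0$ with
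\begin{align}\label{eqn:id}
1-f_z(a+t)-\sum_{u\in\mathcal{U}}u(t)\,\mathbf{v}(t)^TZ_u\mathbf{v}(t)=0,\qquad t\in I .
\end{align}
Collect the number $1$, the vector $z$ and the entries of the $Z_u$ in a vector $\mathbf{y}$, which has length $\Lambda^{O(1)}$. The left side of (\ref{eqn:id}) has the form $\varphi(t)^T\mathbf{y}$. The $\ell$ equations (\ref{eqn:id}) hold exactly when $\sum_t(\varphi(t)^T\mathbf{y})^2=0$. So the condition for the block is
\begin{align}\label{eqn:lmi}
Z_u\succeq0\ \ (u\in\mathcal{U}),\qquad\mathbf{G}\mathbf{y}=0,\qquad\text{where }\ \mathbf{G}=\sum_{t\in I}\varphi(t)\varphi(t)^T .
\end{align}

\begin{theorem}\label{thm:real}
Under Assumptions \ref{ass:A}--\ref{ass:X}, the set $P_N$ has a lifted LMI description of order $\Gamma\Lambda^{O(1)}$ for every $N\in\Z_0^+\cup\{\infty\}$. Moreover,
\begin{align}\label{eqn:Oinf}
O_\infty=\{x\in\R^n:\ \exists y,\ \mathcal{M}(x^{[1:d]},y)\succeq0\}
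\end{align}
for an affine map $\mathcal{M}$ with real coefficients and of order at most
\[
m\,\Gamma(A)\Big(\nu\log\frac8{1-\rho(A)}+\log R\Big)^{O(1)}.
\]
\end{theorem}
Proof of Theorem \ref{thm:real}: Impose $\|z\|_\infty\le R$, the inequalities $f_z(k)\le1$ for $k$ in the short blocks, and (\ref{eqn:lmi}) for each long block. Every $z\in P_N$ is feasible by Lemma \ref{lem:exact}. Every feasible $z$ lies in $P_N$, since the elements of $\mathcal{K}_\mu$ are non-negative on $I$. There are $O(\Gamma\Lambda)$ blocks, and each contributes order $\Lambda^{O(1)}$. For the second statement, take $\delta=1-\rho(A)$ and $\Gamma=\lceil\Gamma(A)\rceil$, and apply Lemma \ref{lem:red} with one copy of the description of $P_\infty$ for each constraint. $\Box$

\subsection{Rational data}

Suppose now that $A$, $D_x$ and the coefficients of the $H_i$ are rational, with total binary length $L$. The entries of $\mathbf{G}$ are then rational, but they may have exponentially many digits. We shall never evaluate them. A \emph{straight-line program} is a list of operations $+,-,\times,/$ that starts from the number $1$ and never divides by zero.

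\begin{lemma}\label{lem:slp}
Given $\chi$ with rational coefficients and a long block, straight-line programs for the entries of $\mathbf{G}$ can be written in time polynomial in $\Lambda$ and the binary length of $\chi$.
\end{lemma}
Proof of Lemma \ref{lem:slp}: Numbers $\omega_j$ satisfying (\ref{eqn:omega}), and then the rational polynomial $\Phi$, can be computed in polynomial time. For an integer $u$ given in binary, repeated squaring of a companion matrix or of its inverse gives a short program for $\psi(u)$. Likewise, there are short programs for the coefficients of the linear form $z\mapsto f_z(u)$, $u\ge0$.

Since $W$ is invariant under reflections, $\psi(2^i-1-u)=R_i\psi(u)$, where the columns of $R_i$ are $\psi(2^i-1-r)$, $0\le r<w$. Hence
\[
\psi(t_i)=R_i^{\beta_i}\cdots R_1^{\beta_1}\psi(0).
\]
Every function $\psi_r(t_i)$, and every indicator $1_{i\beta}$, thus has the form
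\begin{align}\label{eqn:mps}
c^TB_b(\beta_b)\cdots B_1(\beta_1)\,c'
\end{align}
with matrices of order at most $w$. (This is the quantized tensor train format; see \citealp{Kho11}.) By taking Kronecker products, a product of a bounded number of such functions has the same form, with matrices of order $w^{O(1)}$. Its sum over $t\in I$ is obtained by replacing each $B_i(\beta_i)$ with $B_i(0)+B_i(1)$.

Let $\psi'$ consist of the first $\min\{w,2^i\}$ entries of $\psi$. These form a basis of the restriction of $W$ to $\{0,\ldots,2^i-1\}$. On this set,
\[
\kappa_i(u)=\psi'(u)^T\Big(\sum_{u'=0}^{2^i-1}\psi'(u')\psi'(u')^T\Big)^{-1}\psi'(u).
\]
The sum is computed as above, using only $\beta_1,\ldots,\beta_i$. It is positive definite, so Gaussian elimination inverts it without pivoting.

The powers $t^j$ with $j\le2\mu+1$ and the sequences $f_z(a+t)$ belong to $W$. Their coordinates in the basis $\psi$ are their values at $0,\ldots,w-1$. Each entry of $\varphi(t)\varphi(t)^T$ is therefore a linear combination of $\Lambda^{O(1)}$ products, each with a bounded number of factors of the form (\ref{eqn:mps}), and the coefficients have short programs. Summing each product over $I$ gives $\mathbf{G}$. No step requires a test on the value of a program. $\Box$

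\citet{TV08} showed that semidefinite programs can compare the outputs of straight-line programs. A homogeneous version of their idea multiplies a variable by such an output.

\begin{lemma}\label{lem:gadget}
From a straight-line program with output $c$, one can compute in polynomial time a rational lifted LMI description of the line $\{(v,v')\in\R^2:v'=cv\}$.
\end{lemma}
Proof of Lemma \ref{lem:gadget}: Carrying numerators and denominators separately writes $c=c'/c''$, where $c'$ and $c''\ne0$ have programs without division. The relation becomes $c''v'=c'v$, so we may assume that there is no division. Next, represent each intermediate value as a difference of two non-negative numbers, using
\[
pq=\tfrac12\big((p+q)^2-p^2-q^2\big),\qquad(p-q)^2=(2p^2+2q^2)-(p+q)^2 .
\]
This lengthens the program by a constant factor. We can also split $v$ into a difference of two non-negative variables. It thus suffices to treat $v\ge0$ and $c=c_r$, where $c_0=1$ and each $c_j$ is $c_i+c_{i'}$, $c_i/2$ or $c_i^2$ for some $i,i'<j$.

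Let $\mathcal{S}$ be the cone of vectors $(s_0,\ldots,s_r)$ with $s_0\ge0$ and, in these three cases respectively,
\[
s_j\ge s_i+s_{i'},\qquad s_j\ge s_i/2,\qquad\begin{pmatrix}s_0&s_i\\s_i&s_j\end{pmatrix}\succeq0 .
\]
By induction, $s_j\ge c_js_0$ on $\mathcal{S}$. Also $(c_0,\ldots,c_r)\in\mathcal{S}$. For $v\ge0$, it follows that
\begin{align*}
v'\ge cv\ &\iff\ \text{some $s\in\mathcal{S}$ has $s_0=v$ and $s_r\le v'$},\\
v'\le cv\ &\iff\ vs_r-v's_0\ge0\ \text{ for all }s\in\mathcal{S}.
\end{align*}
The first condition is a lifted LMI. For the second, write $\mathcal{S}=\{s:\mathcal{A}(s)\succeq0\}$ with $\mathcal{A}$ linear. This LMI is strictly feasible: take $s_0=1$ and each further $s_j$ large enough. By semidefinite duality, the second condition holds if and only if some $Y\succeq0$ satisfies $\tr(Y\mathcal{A}(s))=vs_r-v's_0$ identically in $s$. This is a lifted LMI in $(v,v')$ too. $\Box$

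The construction is collected in Algorithm \ref{algo:main}. It has no stopping test and solves no optimization problem.

\begin{algo}\label{algo:main}\normalfont
\textbf{Input}: rational $A$, $\{H_i\}_{i=1}^m$ and $D_x$. \textbf{Output}: $\mathcal{M}$ as in (\ref{eqn:Oinf}).
\begin{enumerate}
\item Compute $\chi$, the maps $z_i$, and rational values of $\delta$, $\Gamma$ and $R$. Set $N=4^\Lambda$ and partition $\{0,\ldots,N\}$ by (\ref{eqn:block}).
\item Write $\|z\|_\infty\le R$, the inequalities $f_z(k)\le1$ of the short blocks, and (\ref{eqn:lmi}) for the long blocks. Keep all coefficients as straight-line programs.
\item Replace each product of a coefficient and a variable by a new variable, tied to the old one by Lemma \ref{lem:gadget}.
\item For each $i\in\mathcal{I}_m$, output a copy of the resulting LMI with $z=z_i(x)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:rat}
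Under Assumptions \ref{ass:A}--\ref{ass:X}, for rational data of binary length $L$, Algorithm \ref{algo:main} computes an affine map $\mathcal{M}$ with rational coefficients that satisfies (\ref{eqn:Oinf}). It runs in time polynomial in $L$, $\nu$ and $\Gamma(A)$ on a Turing machine. For fixed $d$, the time is polynomial in $L$ and $\Gamma(A)$.
\end{theorem}
Proof of Theorem \ref{thm:rat}: The number $1-\rho(A)^2$ is an eigenvalue of the invertible rational matrix $\mathrm{Id}-A\otimes A$. Its reciprocal is at most the norm of the inverse matrix, so $1-\rho(A)\ge2^{-L^{O(1)}}$. By approximating the eigenvalues of $A$ to polynomially many bits, we find in polynomial time a rational $\delta$ with $(1-\rho(A))/2\le\delta\le1-\rho(A)$ and an integer $\Gamma$ with $\Gamma(A)\le\Gamma\le\Gamma(A)+2$. For $R$, take $1$ plus $(1+D_x)^d$ times the sum of the absolute values of all coefficients of the $H_i$. Since $d\le\nu$, the number $\Lambda$ and the binary lengths of $\chi$ and the $z_i$ are polynomial in $L$ and $\nu$.

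There are $O(\Gamma\Lambda)$ blocks. By Lemmas \ref{lem:slp} and \ref{lem:gadget}, Steps 2 and 3 take polynomial time for each of them. Step 3 does not change the set described, so (\ref{eqn:Oinf}) follows as in Theorem \ref{thm:real}. $\Box$

\section{Particular systems and constraints}\label{sec:part}

\subsection{Sampled systems and real eigenvalues}

Let $A_c$ be a Hurwitz matrix. Its smallest damping ratio is $\zeta=\min(-\re s/|s|)$, where $s$ runs over its eigenvalues.

\begin{corollary}\label{cor:sampled}
Let $X$ satisfy Assumptions \ref{ass:H} and \ref{ass:X}, and let $A=e^{hA_c}$ with $0<h\le1/2$. Then $\Gamma(A)\le1/\zeta$, and (\ref{eqn:Oinf}) holds with a real LMI of order at most $C\,(\log(1/h))^{O(1)}$, where $C$ does not depend on $h$.
\end{corollary}
Proof of Corollary \ref{cor:sampled}: For each eigenvalue $s$ of $A_c$,
\[
|1-e^{hs}|\le|s|\int_0^he^{\tau\re s}\,d\tau=\frac{|s|}{-\re s}\,\big(1-|e^{hs}|\big).
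\]
Also, $1-\rho(A)$ is at least a positive constant times $h$. Theorem \ref{thm:real} gives the bound. $\Box$

\begin{remark}
Negative eigenvalues can make $\Gamma(A)$ large, but they are harmless. The pairs $(A,X)$ and $(A^2,O_1)$ have the same maximal invariant set, and $\Gamma(A^2)=1$ if the spectrum of $A$ is real. For fixed $d$, Theorem \ref{thm:rat} therefore gives time polynomial in $L$ for all Schur stable rational matrices with real eigenvalues.
\end{remark}

\subsection{Quadratic constraints}

For linear constraints, $x^{[1:1]}=x$ and (\ref{eqn:Oinf}) is a lifted LMI description of the polytope $O_\infty$. Now let $d=2$ and $H_i(x)=x^TQ_ix+2q_i^Tx$. For $Y\in\mathbb{S}^n$, put
\begin{align}
\eta_i(k)=\tr\big(Q_iA^kY(A^k)^T\big)+2q_i^TA^kx,\qquad z_i(x,Y)=(\eta_i(0),\ldots,\eta_i(\nu-1)).
\end{align}
The pairs $(x,xx^T)$ span $\R^n\times\mathbb{S}^n$, so $\chi$ annihilates $\eta_i$ for every $(x,Y)$.

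\begin{corollary}\label{cor:quad}
Suppose that Assumptions \ref{ass:A}--\ref{ass:X} hold with $d=2$.\\
(i) If all $Q_i\succeq0$, then $O_\infty$ itself has a lifted LMI description, with the bounds of Theorems \ref{thm:real} and \ref{thm:rat}.\\
(ii) Let the data be rational, with $H_1(x)=\|x\|^2/D_x$ and arbitrary $Q_2,\ldots,Q_m$. The index $k^*$ at which Algorithm 1 of \citet{WJO21} stops can be found by comparing the optimal values of $L^{O(1)}$ semidefinite programs with $1$. Each program is constructed in time polynomial in $L$ and $\Gamma(A)$.
\end{corollary}
Proof of Corollary \ref{cor:quad}: (i) If $Y\succeq xx^T$, then $\eta_i(k)\ge H_i(A^kx)$, with equality for $Y=xx^T$. So $x\in O_\infty$ if and only if some $Y\succeq xx^T$ has $z_i(x,Y)\in P_\infty$ for all $i$. The condition $Y\succeq xx^T$ is an LMI by the Schur complement.

(ii) Let $\mathcal{Y}_k$ be the set of pairs with $Y\succeq xx^T$ and $\eta_i(j)\le1$ for all $i$ and all $j\le k$. It is compact, and $x=0$ with a small positive definite $Y$ is strictly feasible. By semidefinite duality, the S-procedure test of \citet{WJO21} succeeds at step $k$ if and only if $\max_{\mathcal{Y}_k}\eta_i(k+1)\le1$ for all $i$. For $k<\nu$ we list the constraints of $\mathcal{Y}_k$. For $k\ge\nu$, the first constraint gives $|\eta_i(j)|\le\|Q_i\|D_x+2\|q_i\|\sqrt{D_x}$ for $j<\nu$. After enlarging $R$ to exceed these bounds, $\mathcal{Y}_k$ is described by $Y\succeq xx^T$ and $z_i(x,Y)\in P_k$. Steps 1--3 of Algorithm \ref{algo:main} with $N=k$ describe $P_k$, and Lemma \ref{lem:gadget} handles the objective. The test succeeds at $k=4^\Lambda$ by Lemma \ref{lem:F}(i). Once it succeeds, it succeeds at all later steps \citep[Lemma 3]{WJO21}. Bisection therefore finds $k^*$ with $O(\Lambda)$ tests. $\Box$

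\subsection{Lightly damped systems}

Since $\log\Gamma(A)\le L^{O(1)}$, one may hope for a description of order $L^{O(1)}$ for all stable systems. A lower bound of \citet{LRS15} rules this out, as shown in the appendix.

\begin{proposition}\label{prop:lower}
There are rational instances of growing dimension, satisfying Assumptions \ref{ass:A}--\ref{ass:X} with $d=1$, for which the least order of a lifted LMI description of $O_\infty$ grows faster than every polynomial in $L$.
\end{proposition}

\section{Illustrative examples}\label{sec:ex}

In both examples, $j\ge1$, $h=2^{-j}$ and $\lambda=1-h$. The data have length $O(j)$ and $\Gamma(A)=1$, so Algorithm \ref{algo:main} returns an exact description with $j^{O(1)}$ bits.

\begin{example}\normalfont
Consider the critically damped system
\[
A=\lambda\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad X=\{x\in\R^2:|x_1|\le1,\ |x_2|\le4\}.
\]
For $0\le s<2^j$, let $x^{(s)}=\lambda^{-s-1}(\lambda-sh,\ 1)$. The second coordinate of $A^kx^{(s)}$ lies in $(0,4]$. The first is non-negative and equals $\lambda^{k-s}(1+(k-s)h/\lambda)$. Since $\lambda^{-1}=1+h/\lambda$, Bernoulli's inequality shows that it is at most $1$, with equality at $k=s$ and $k=s+1$. Each $x^{(s)}$ is thus a vertex of $O_\infty$. This has three consequences.

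First, $O_\infty$ has at least $2^j$ edges, so the standard recursion takes exponentially many steps. Second, a convex body with a lifted LMI description of order $r$ has at most $2^{O(r^2)}$ vertices \citep{FS18}. The order must therefore be $\Omega(\sqrt j)$, and a polynomial dependence on $\log(1/(1-\rho(A)))$ in Theorem \ref{thm:real} is unavoidable. Third, the last vertex has the coordinate $\lambda^{-2^j}$, whose numerator has at least $j2^j$ bits. The vertices of a projection of a rational polyhedron have length polynomial in that of its description \citep{Sch86}. Hence every description of $O_\infty$ by rational linear inequalities, even with auxiliary variables, has length $2^{\Omega(j)}$. Theorem \ref{thm:rat} would be false with linear inequalities in place of LMIs, although $O_\infty$ is a polygon.
\end{example}

\begin{example}\normalfont
Let $n=1$ and $A=\lambda$. Let $X$ be $[-1,1]$ without the open interval $(a_1,a_2)$, where $a_1=1/2$ and $a_2=(1+h)/2$. This corresponds to $H_1(x)=x^2$ and $H_2(x)=((a_1+a_2)x-x^2)/(a_1a_2)$. Then
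\[
O_\infty=[-1,1]\setminus\bigcup_{k\in\Z_0^+}(\lambda^{-k}a_1,\ \lambda^{-k}a_2).
\]
The removed intervals are disjoint, since $a_2<a_1/\lambda$. The first $2^{j-1}$ of them lie in $[0,1]$, so $O_\infty$ has more than $2^{j-1}$ connected components. All of them are captured by one LMI in $x$, $x^2$ and $j^{O(1)}$ auxiliary variables.
\end{example}

\section{Conclusions}\label{sec:con}

For Schur stable linear systems with compact polynomial constraints of fixed degree that are strict at the origin, the maximal invariant set has an exact description by an LMI in the monomials of the state and auxiliary variables. Its order is linear in the oscillation index and polylogarithmic in the inverse spectral gap. For rational data, such a description is computable in time polynomial in the oscillation index and the input length. Slow modes and fast sampling thus make the standard recursion long without making the set hard to describe, whereas light damping can do both. Reducing the degrees of the polynomial bounds, and finding a numerically well-conditioned version of the LMI, remain to be done.

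\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:fsp}}
The argument is that of \citet{FSP15}, with the chordal cover written as an elimination order. Let $\mathbf{e}(t)=(e^{2\pi\ii jt/M})_{j\in\Z/M\Z}$, regard $p$ as a function of $t$, and put
\[
Q=M^{-2}\sum_{s=0}^{M-1}p(s)\,\mathbf{e}(s)\mathbf{e}(s)^* .
\]
Then $Q\succeq0$ and $p(t)=\mathbf{e}(t)^*Q\,\mathbf{e}(t)$ for $t\in\Z$. The entry $Q_{jj'}$ vanishes unless $j$ and $j'$ are at cyclic distance at most $2D$. Divide the indices into the groups $\{2Dr,\ldots,2Dr+2D-1\}$, numbered by $r$ modulo $M/(2D)$. Then $Q$ couples each group only with itself and its two cyclic neighbors.

Take the Schur complement with respect to an odd-numbered group $r$, using a pseudo-inverse if necessary. This splits off a positive semidefinite matrix supported on the groups $r-1,r,r+1$. After all odd groups are eliminated, a positive semidefinite matrix on the even groups remains, and it again couples only cyclic neighbors. Since $M/(2D)$ is a power of two, we can repeat until one group is left. Thus $Q$ is a sum of positive semidefinite matrices, each supported on groups $r-2^i,r,r+2^i$ for some $r$ and $i$. Factoring them writes $p$ as a sum of squared moduli of functions, each with frequencies in some translate $2Dr+T$. Dividing such a function by $e^{2\ii Dr\theta}$ keeps its modulus and moves its frequencies into $T$. $\Box$

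\subsection*{Proof of Proposition \ref{prop:lower}}
We use three known results. The psd rank of a matrix is the least $r$ such that its entries can be written as $\tr(U_iV_j)$ with $U_i,V_j\in\mathbb{S}^r$ positive semidefinite.

(a) If a polytope has a lifted LMI description of order $r$, then every matrix of slacks of valid linear inequalities at points of the polytope has psd rank at most $r+1$ \citep{GPT13}.

(b) For odd $q\ge3$, there is a linear functional on the functions on $\{0,1\}^q$ that is $1$ on the constant $1$, is $0$ on $(\sum_i\xi_i-q/2)^2$, and is non-negative on squares of polynomials of degree at most $(q-1)/2$ \citep{Gri01}. So the positive function $\phi_q(\xi)=(\sum_i\xi_i-q/2)^2-1/8$ is not a sum of such squares.

(c) Let $\phi\ge0$ on $\{0,1\}^q$ not be a sum of such squares. Then, for $s\ge2q$, the matrix with entries $\phi(\xi_S)$, indexed by the $q$-element sets $S\subseteq\mathcal{I}_s$ and the points $\xi\in\{0,1\}^s$, has psd rank at least $C_\phi(s/\log s)^{(q-2)/4}$, with $C_\phi>0$ \citep{LRS15}.

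Let $p_1,\ldots,p_s$ be the first $s$ primes and $N_s$ their product. Let $\xi_i(k)$ be $1$ if $p_i$ divides $k$ and $0$ otherwise. By the Chinese remainder theorem, $\xi(k)$ takes every value in $\{0,1\}^s$ for $0\le k<N_s$. Let $U$ be the direct sum of the cyclic shifts of lengths $p_ip_j$, $i<j$, and let $c^Tx$ be the sum of the first coordinates of these cycles. Take
\[
A=\Big(1-\frac1{9N_s}\Big)U,\qquad X=\{x:\ c^Tx\le1,\ \|x\|_\infty\le4s^2\}.
\]
This instance has length $L=s^{O(1)}$.

Fix an odd $q$ with $3\le q\le s/2$. For a $q$-element set $S$, the function $g_S(\xi)=9/8-\phi_q(\xi_S)$ is at most $1$ on $\{0,1\}^s$. It is a quadratic polynomial whose coefficients have absolute sum at most $4s^2$. Writing it as a sum of functions of pairs $(\xi_i,\xi_j)$ gives a vector $x_S$ with $\|x_S\|_\infty\le4s^2$ and $c^TU^kx_S=g_S(\xi(k))$ for all $k$. Hence $x_S\in O_\infty$. For $k<N_s$ we have $(1-1/(9N_s))^k\ge8/9$, so the inequality $c^TU^kx\le9/8$ is valid on $O_\infty$. Its slack at $x_S$ is $\phi_q(\xi(k)_S)$. By (a)--(c), every lifted LMI description of $O_\infty$ has order at least $C_{\phi_q}(s/\log s)^{(q-2)/4}-1$. The instance does not depend on $q$, and $q$ is arbitrary. $\Box$

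\end{document}
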